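# A Short Proof of the Sweep-Jamming Equilibrium in Multi-Band Wireless Ad Hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Im and Lee states that a threshold frequency hopping policy and the basic sweep jamming form an equilibrium of a game between multiple users and a jammer. We derive this theorem from one counting lemma, which writes a user's loss against the sweep jammer as a ratio of two finite sums and bounds the loss against every other jammer. The proof gives the threshold explicitly, covers all symmetric collision avoidance protocols, and accounts for the jammer's effect on collisions. We also correct the accompanying existence claim: in a degenerate parameter regime, the threshold may have to be randomized. Finally, we prove an equilibrium with an unpredictable jammer that had been observed in simulations.

## I. Introduction

A wireless user can escape a jammer by hopping among frequency bands [3]. Each hop has a cost, and in an ad hoc network it may also cause a collision with another user. Staying in one channel avoids both, but gives the jammer time to find the channel. The user must therefore decide how long to stay.

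Wu *et al.* [2] studied this trade-off for a single user as an arms race. Using a Markov decision process (MDP), they showed that a threshold policy is optimal against a sweep jammer. The work [4] added rate adaptation. Im and Lee [1] considered multiple users, who affect each other through an inactive probability. Their main result [1, Theorem 8] is that a threshold policy and the basic sweep jamming are in equilibrium. Their proof has four stages: a backward induction on the optimal action-value function, a monotone iteration between the policy and the inactive probability, a slot-by-slot argument that a finite-memory jammer is a best response, and a comparison of that jammer with the sweep jammer.

In this paper, we replace the first, third, and fourth stages by one count of what happens between two hops. We keep the monotone iteration of [1], and obtain its two monotonicity properties, which are argued informally there, from the same count. The tools are classical. Optimizing a ratio of cycle cost to cycle length through marginal costs is standard in age replacement [5], [6]. The linearization of a ratio and the one-step look-ahead rule can be found in [7] and [8, Chs. 5–6], and related stopping rules were applied to multi-user channel switching in [9]. No result of these works is assumed in our proofs. Our contributions are the following.

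- We prove the equilibrium theorem for any number of users, any reward parameters, and any symmetric protocol, against adaptive and randomized jammers. We work in the model of [1]. Since [1] gives no formula for the inactive probability, we supply one in Section II-C. Remark 2 treats other choices.
- The existence of an optimal deterministic threshold is asserted for all parameters in [1, Theorem 6]. This assertion is false in general. We prove it whenever a lone user can do at least as well as a user who is never allowed to transmit. For all remaining parameters, randomizing between two adjacent thresholds suffices.
- We show that the same threshold is in equilibrium with every finite-memory jammer whose memory exceeds it. This answers the question left to simulation in [1, Remark 5].

Section II states the game, and Section III proves the counting lemma. The main theorem is proved in Section IV. Sections V and VI, which are not needed for that proof, treat the limits of the theorem and unpredictable jammers. Section VII concludes.

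## II. Problem Statement

### A. User model

There are $n\ge1$ sender-receiver pairs and $M$ channels, and time is divided into slots $t=0,1,\dots$. A pair *arrives* in slot $t$ if $t=0$ or it hopped at the end of slot $t-1$. It then draws a channel uniformly from all $M$ channels. Otherwise it *holds* its previous channel.

A holder always transmits, and all pairs arriving at its channel are blocked. In a channel without a holder, a collision avoidance protocol admits at most one arriving pair and blocks the others. The protocol is *symmetric*: it treats all channels and pairs alike, and uses only the number of contenders in the channel and its own randomness. For example, the *all-hopping protocol* admits a contender exactly when it is alone, and the *random protocol* admits a uniformly chosen contender.

The state $S_t$ of a pair is $I$ if it is blocked, $J$ if it is jammed, and $k\ge1$ after its $k$th successful slot since arriving. Its action $A_t$ is to stay ($s$) or to hop ($h$), and it must hop in states $I$ and $J$. For constants $R,L,C>0$, its reward is

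$$U_{t+1}=R-R\,\mathbf 1\{S_t=I\}-(R+L)\mathbf 1\{S_t=J\}-C\,\mathbf 1\{A_t=h\}.\tag{1}$$

The expected discounted sum of rewards (EDSR) is $\bar U=E\sum_{t\ge0}\gamma^tU_{t+1}$, where $0<\gamma<1$. A *policy* maps states to actions, and all pairs use the same policy. The *$K$-staying policy* stays exactly in the states $[1:K]=\{1,\dots,K\}$.

As in [1, Section V], the other pairs act on a given pair only through the *inactive probability* $\theta$. Each arrival is blocked with probability $\theta$, independently of the channel drawn and of all other randomness.

### B. Jammer model

In every slot, the jammer scans $m<M$ channels and jams the transmissions in them. The ratio $T=M/m$ is an integer. A jamming strategy may be randomized and adaptive, and may use the policy and all past states and actions of the pairs. The only restriction is that the jammer learns about the current channel of a pair only by scanning.

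The *basic sweep jamming* cycles through $T$ disjoint sets of $m$ channels. It induces the MDP of [1] on the states $\{I,J\}\cup[1:T-1]$, with

$$p(I|S,h)=\theta,\qquad p(J|S,h)=\frac{1-\theta}{T},\qquad p(J|k,s)=\frac1{T-k}.$$

The remaining probability goes to state $1$ after a hop and to state $k+1$ after a stay.

### C. Arms race

The pairs maximize the EDSR and the jammer minimizes it. Their strategies also determine $\theta$. In [1], this dependence is described qualitatively: when fewer pairs hop, more channels are occupied and $\theta$ is larger. We make it precise by a decoupling of the kind used by Bianchi [10].

Define the *rate* of a sequence of events $E_0,E_1,\dots$ as $(1-\gamma)\sum_t\gamma^tP(E_t)$, and let $\eta$ be the rate of arrivals of a pair. (If the jammer treats the pairs differently, rates and EDSRs are averaged over the pairs.) We require

$$\theta=\Theta(\eta).\tag{2}$$

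Here $\Theta(\eta)$ is the probability that an arriving pair is blocked when each other pair independently arrives with probability $\eta$ and otherwise holds a channel of its own. If there are $M$ or more holders, every arrival is blocked. For the two protocols above and $n\le M+1$, the values $\Theta(1)$ and $\Theta(0)$ are the lower and upper bounds on $\theta$ in [1, Propositions 1 and 2].

We use only the following property, which is verified for every symmetric protocol in Proposition 1.

**(P)** *The function $\Theta:[0,1]\to[0,1]$ is continuous and nonincreasing, and $\eta\Theta(\eta)$ is nondecreasing.*

Constant functions also satisfy (P). Our results therefore include the game with a fixed $\theta$, and in particular the single-user game.

Let $g(K)$ be the inactive probability under the $K$-staying policy and the basic sweep jamming. Following [1], we call $K^*\in[0:T-1]$ an *optimal staying-threshold* if the $K^*$-staying policy is optimal against the basic sweep jamming at $\theta=g(K^*)$.

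A policy and a jamming strategy form an *equilibrium* if two conditions hold. First, no other policy has a larger EDSR at the resulting $\theta$. Second, no other jamming strategy gives a smaller EDSR, where a competing strategy may be evaluated at any $\theta$ that solves (2) for it.

## III. Loss Formulation

Let $c=C/\gamma$, and define the *loss* of a pair by

$$\ell=R+(1-\gamma)(c-\bar U).\tag{3}$$

The pairs minimize $\ell$ and the jammer maximizes it. For $k,K\in[0:T-1]$, put

$$w_k=\gamma^k\Big(1-\frac kT\Big),\qquad z_k=\frac{R+L}{T-k},$$

$$N_K(\theta)=c+\theta R+(1-\theta)\sum_{k=0}^Kw_kz_k,\qquad D_K(\theta)=\theta+(1-\theta)\sum_{k=0}^Kw_k.$$

Against the sweep jammer, $w_k$ is the discounted probability of surviving $k$ slots in a channel, and $z_k$ is the expected jamming damage in the next slot. Note that $z_k$ increases with $k$.

**Lemma 1.** *Let a pair with inactive probability $\theta$ use the $K$-staying policy, where $K\in[0:T-1]$. For every jamming strategy,*

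$$\ell\le\eta N_K(\theta)\qquad\text{and}\qquad\eta D_K(\theta)\le1.\tag{4}$$

*Both are equalities if every $K+1$ consecutive scans are disjoint. In particular, the loss against the basic sweep jamming is*

$$\ell_K(\theta)=N_K(\theta)/D_K(\theta).$$

*Proof.* Let $j$ be the rate of jammed slots. Blocked slots have rate $\theta\eta$. Hops have rate $(\eta-(1-\gamma))/\gamma$, because the arrivals after $t=0$ are the slots following hops. Hence (1) and (3) give

$$\ell=(c+\theta R)\eta+(R+L)j.\tag{5}$$

Call the slots from an admitted arrival to the next hop a *visit*. Suppose that a visit starts in slot $t$, and condition on all randomness except the channel drawn for it. Until the jammer finds the pair, it scans fixed sets $B_0,B_1,\dots,B_K$ of $m$ channels each, while the channel of the pair is uniform. Thus, for $k\in[0:K]$:

- the visit is jammed in slot $t+k$ only if its channel lies in $B_k$, so this has probability at most $1/T$;
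- the visit includes slot $t+k$ exactly when its channel avoids $B_0,\dots,B_{k-1}$, so this has probability at least $1-k/T$.

Both bounds are exact when the sets are disjoint.

Visits start at rate $(1-\theta)\eta$, and a delay of $k$ slots multiplies a rate by $\gamma^k$. Every slot is either blocked or belongs to exactly one visit. Therefore

$$j\le(1-\theta)\eta\sum_{k=0}^K\frac{\gamma^k}{T},\qquad 1\ge\theta\eta+(1-\theta)\eta\sum_{k=0}^Kw_k.$$

Since $(R+L)\gamma^k/T=w_kz_k$, these bounds and (5) give (4). ∎

## IV. Arms Race in Multi-User Environment

We first find the best response of a pair to the basic sweep jamming. Define

$$\ell^*(\theta)=\min_{K\in[0:T-1]}\ell_K(\theta),\qquad K(\theta)=\big|\{k\in[1:T-1]:z_k\le\ell^*(\theta)\}\big|.\tag{6}$$

**Theorem 1.** *For every $\theta\in[0,1]$, the $K(\theta)$-staying policy maximizes the EDSR against the basic sweep jamming. It is also optimal from every initial state.*

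*Proof.* After an arrival, any policy behaves as a $K$-staying policy, where $K+1$ is the first state in $[1:T-1]$ at which it hops ($K=T-1$ if there is none). Hence $\ell^*=\ell^*(\theta)$ is the least possible loss. The quantity $N_K-\ell^*D_K$ is nonnegative and vanishes exactly for the optimal $K$. Passing from $K-1$ to $K$ adds to it

$$(1-\theta)w_K(z_K-\ell^*).\tag{7}$$

This increment is nonpositive for $K\le K(\theta)$ and nonnegative afterwards. So the minimum, which is zero, is attained at $K(\theta)$.

For the second claim, let $H=-C+\gamma\max\bar U$ be the best value of a hop, including its cost. The $K(\theta)$-staying policy attains $H$, so only the time of the first hop remains to be chosen. Hopping in state $k$ yields $R+H$. Staying one more slot and then hopping yields $R+\gamma(R-z_k+H)$. By (3), $(1-\gamma)H=\gamma(R-\ell^*)$, so the postponement gains $\gamma(\ell^*-z_k)$. These gains are nonnegative for $k\le K(\theta)$ and negative afterwards, which proves the claim. ∎

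Next we determine $g$. By (P), the rates of admitted and blocked arrivals,

$$a(\eta)=\eta(1-\Theta(\eta)),\qquad b(\eta)=\eta\Theta(\eta),$$

are nondecreasing in $\eta$. Under (2), the equality $\eta D_K(\theta)=1$ for the sweep jammer reads

$$\eta+a(\eta)\sum_{k=1}^Kw_k=1.\tag{8}$$

The left side is continuous and strictly increasing in $\eta$, and runs from $0$ to at least $1$. So (8) has a unique root $\eta_K\in(0,1]$. The left side is also nondecreasing in $K$. Hence $\eta_K$ is nonincreasing in $K$, and $g(K)=\Theta(\eta_K)$ is nondecreasing.

The next theorem constructs an optimal staying-threshold under the condition

$$\ell^*(0)\le R+c.\tag{9}$$

By (3), this says that a lone pair can achieve an EDSR of at least $-C/(1-\gamma)$, which is the EDSR of a pair that is blocked forever. Since $\ell_0(0)=c+(R+L)/T$, it holds whenever $L\le(T-1)R$. This includes all multi-user experiments in [1]. Section V shows that (9) cannot be dropped.

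**Theorem 2.** *Assume (9). From any $K_1\in[0:T-1]$, the iteration $K_{i+1}=K(g(K_i))$ reaches a fixed point within $T-1$ updates. This fixed point is an optimal staying-threshold.*

*Proof.* The definitions of $N_K$ and $D_K$ give

$$\ell_K(\theta)-(R+c)=\frac{(1-\theta)D_K(0)}{\theta+(1-\theta)D_K(0)}\,\big(\ell_K(0)-(R+c)\big).$$

The fraction is nonnegative and nonincreasing in $\theta$. By (9), the minimum in (6) can be restricted to those $K$ for which the last factor is nonpositive. For each such $K$, the loss $\ell_K(\theta)$ is nondecreasing in $\theta$. Hence $\ell^*(\theta)$ and $K(\theta)$ are nondecreasing.

The update is therefore a nondecreasing map of $[0:T-1]$ into itself. Its iterates are monotone and stop within $T-1$ steps. The last claim follows from Theorem 1. ∎

We now turn to the jammer.

**Theorem 3.** *For every $K\in[0:T-1]$, the basic sweep jamming minimizes the EDSR of the $K$-staying policy over all jamming strategies.*

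*Proof.* Take any jamming strategy, with arrival rate $\eta$ and $\theta=\Theta(\eta)$. By the second inequality in (4), the left side of (8) is at most $1$. Hence $\eta\le\eta_K$. By the first inequality in (4),

$$\ell\le c\,\eta+R\,b(\eta)+a(\eta)\sum_{k=0}^Kw_kz_k.$$

The right side is nondecreasing in $\eta$. At $\eta=\eta_K$, it equals the loss against the basic sweep jamming. ∎

The main theorem [1, Theorem 8] follows.

**Theorem 4.** *Consider any number of pairs, any reward parameters, and any symmetric protocol. For every optimal staying-threshold $K^*$, the $K^*$-staying policy and the basic sweep jamming form an equilibrium. Under (9), such a threshold exists and is found within $T-1$ updates.*

*Proof.* No policy improves on the $K^*$-staying policy at $\theta=g(K^*)$, because $K^*$ is optimal. No jamming strategy improves on the basic sweep jamming, by Theorem 3. Existence and convergence are given by Theorem 2. ∎

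It remains to verify (P).

**Proposition 1.** *Every symmetric collision avoidance protocol satisfies (P).*

*Proof.* Suppose that $i$ pairs arrive and $n-i$ hold, so that $F=M-n+i$ channels have no holder. Let $\theta_i$ be the probability that a given arriving pair is blocked, with $\theta_i=1$ if $F\le0$. Let $\beta_i=i\theta_i$ be the expected number of blocked pairs, with $\beta_0=0$. Then

$$\Theta(\eta)=E[\theta_{1+X}],\qquad \eta\Theta(\eta)=E[\beta_Y]/n,$$

where $X\sim\mathrm{Bin}(n-1,\eta)$ and $Y\sim\mathrm{Bin}(n,\eta)$. Thus $\Theta$ is a polynomial. Since $X$ and $Y$ increase stochastically with $\eta$, it suffices to show $\theta_{i+1}\le\theta_i$ and $\beta_{i+1}\ge\beta_i$ for $1\le i<n$. Both are clear if $F<0$. Otherwise, turn one holder into an arriving pair, and note that $F+1\le M$.

For an original arrival, the probability of meeting no holder rises from $F/M$ to $(F+1)/M$. The new arrival misses its channel with probability $1-1/M$. Since $(F+1)(1-1/M)\ge F$, its probability of admission does not decrease. Hence $\theta_{i+1}\le\theta_i$.

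Let $q$ be the probability that a channel without a holder remains unused when only the $i$ original arrivals contend. Removing the holder lowers the expected number of used channels by $q$. Returning it as an arrival adds at most one used channel, and only if it lands on an unused channel. This has probability $(F+1)q/M\le q$. So the expected number of transmitting pairs does not increase, that is, $\beta_{i+1}\ge\beta_i$. ∎

**Remark 1.** The pairs might instead choose their common policy jointly, taking its effect on $\theta$ into account. They then minimize $\ell_K(g(K))$ over a finite set. Since Theorem 3 holds for every $K$, any minimizer and the basic sweep jamming form a saddle point of the zero-sum game. Condition (9) is not needed for this version.

**Remark 2.** Theorem 1 and the bound $\ell\le\ell_K(\theta)$ from (4) hold for every $\theta$. Hence the first assertion of Theorem 4 holds for any definition of $g$, provided that the jammer takes $\theta=g(K^*)$ as given. Theorem 2 requires of $g$ only that it be nondecreasing. This remains true if (2) uses the long-run frequency of arrivals, which amounts to setting $\gamma=1$ in (8).

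**Remark 3.** For $R=C=5$, $L=20$, $M=60$, $m=5$, and $\gamma=0.9$, formula (6) gives $K(\theta)=5$ for $\theta\le0.090$ and $K(\theta)=6$ for $0.091\le\theta\le0.42$. Under the all-hopping protocol, $1-(59/60)^{n-1}\le\theta\le(n-1)/60$. Thus $K^*=5$ for $n\in[1:6]$ and $K^*=6$ for $n\in[7:10]$, as found numerically in [1, Section VI].

## V. Limits of the Equilibrium Theorem

Without (9), the threshold $K(\theta)$ can decrease in $\theta$, contrary to a step in the proof of [1, Theorem 6]. An optimal staying-threshold may then fail to exist.

**Example 1.** Take the random protocol with $n=M=2$, $m=1$, $R=1$, $L=15$, $C=5$, and $\gamma=1/2$. Then $\ell_0(\theta)=18-7\theta$. For $\theta<1$, the loss $\ell_1(\theta)$ is an average of $\ell_0(\theta)$ and $z_1=16$ with positive weights. So the only best threshold is $1$ for $\theta<2/7$, and it is $0$ for $2/7<\theta<1$.

Here $\Theta(\eta)=1/2-\eta/4$, so $g(0)=1/4<2/7$. For $K=1$, the left side of (8) equals $99/98$ at $\eta=6/7$. Hence $\eta_1<6/7$ and $g(1)>2/7$. Each threshold makes the other strictly better, and the iteration alternates forever.

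This failure is not caused by our choice of (2). In the network with actual collisions, the $0$-staying policy again gives $\theta=1/4$. Under the $1$-staying policy, a slot has a holder with probability $3/4$ after a slot without one, and with probability $1/2$ after a slot with one. Thus $3/5$ of the slots have a holder in the long run. There are on average $7/5$ arrivals and $1/2$ blocked arrivals per slot, so $\theta=5/14>2/7$.

Mixing adjacent thresholds, a standard device in queueing games [11], restores existence.

**Proposition 2.** *For all parameters, the basic sweep jamming is in equilibrium either with a $K$-staying policy or with a policy that chooses between two adjacent thresholds independently at each visit.*

*Proof.* Let $K$ be the largest element of $[0:T-1]$ such that $K=0$ or $z_K\le\ell^*(g(K))$. If $K=T-1$ or $\ell^*(g(K))<z_{K+1}$, then $K$ is an optimal staying-threshold by Theorem 1, and Theorem 4 applies. Otherwise,

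$$\ell^*(g(K))\ge z_{K+1}>\ell^*(g(K+1)).$$

Use the threshold $K+1$ with probability $p$ and the threshold $K$ otherwise. This multiplies both probabilities for slot $t+K+1$ in the proof of Lemma 1 by $p$. Hence Lemma 1, (8), and Theorem 3 hold as for the threshold $K+1$, with $w_{K+1}$ replaced by $pw_{K+1}$.

The root of (8) is continuous in $p$, so $\theta$ moves continuously from $g(K)$ to $g(K+1)$. For some $p$, we therefore have $\ell^*(\theta)=z_{K+1}$. Then $K(\theta)=K+1$, and the increment (7) at $K+1$ vanishes. So the mixed policy has loss $\ell^*(\theta)$ and is a best response. ∎

The theorem also relies on the modeling assumption of [1] that the pairs interact only through $\theta$. It does not extend to the exact joint process of all $n$ pairs.

**Example 2.** Consider actual collisions under the random protocol, with $M=3$, $m=1$, $R=1$, $L=2$, $C=\gamma$, and $n\to\infty$. In each slot, at least $n-3$ pairs arrive and at most three are admitted, so $\theta\to1$. Since $z_1=3/2<\ell^*(1)=2<z_2=3$, we have $K^*=1$ for large $n$.

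In any fixed slot, all three channels are used with probability tending to one. The total reward of the slot is then $2R-L-Cn$, plus $C$ for each pair that stays. Under the basic sweep jamming, the numbers of staying pairs tend to $2,1,1,1,\dots$. If the jammer always scans the same channel, they tend to $2,0,2,0,\dots$. By dominated convergence, the second jammer lowers the total EDSR by $C\gamma/(1+\gamma)+o(1)$ relative to the first.

## VI. Unpredictable Jamming Strategies

A fixed sweep pattern might eventually be learned. For this reason, [1] also considers the *$G$-memory jamming*, which draws its $m$ channels uniformly from those not scanned in the previous $G$ slots. Simulations reported in [1, Remark 5] indicate that $K^*$ remains the best threshold when $G=K^*+1$. The count in Lemma 1 proves this.

**Theorem 5.** *Let $K^*$ be an optimal staying-threshold, and let $G\in[K^*+1:T-1]$. Then the $K^*$-staying policy and the $G$-memory jamming form an equilibrium.*

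*Proof.* Any $G+1$ consecutive scans are disjoint, so Lemma 1 holds with equality for $K\le G$. Against the $K^*$-staying policy, this jammer thus produces the same $\theta=g(K^*)$ and the same loss $\ell^*=\ell^*(\theta)$ as the sweep jammer. It is optimal by Theorem 3. Also, no threshold $K\le G$ has a loss below $\ell^*$.

Now let $G<K\le\infty$. A pair that stays after surviving $k\ge G$ slots is jammed in the next slot with probability $1/(T-G)$. The count in Lemma 1 again gives the loss $N_K/D_K$, where for $k>G$ we replace $z_k$ by $z_G$ and $w_k$ by

$$w_k'=w_G\,\gamma^{k-G}\Big(1-\frac1{T-G}\Big)^{k-G}.$$

Since $K^*$ is optimal, the increment (7) at $K^*+1$ is nonnegative. As $z_G\ge z_{K^*+1}$, this gives $(1-\theta)(z_G-\ell^*)\ge0$. Therefore

$$N_K-\ell^*D_K=(N_G-\ell^*D_G)+(1-\theta)(z_G-\ell^*)\sum_{k=G+1}^Kw_k'\ge0.$$

Hence no policy has a loss below $\ell^*$. ∎

## VII. Conclusion

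The equilibrium of [1] rests on one fact: a jammer ends a visit at any specified age with probability at most $1/T$, and the sweep jammer attains this bound at all ages at once. Summing over visits gives the best responses of both sides. An optimal deterministic threshold exists under (9), and a mixture of two adjacent thresholds suffices otherwise. Example 2 uses many more pairs than channels, and we leave open whether sweeping is optimal for the exact joint process in lightly loaded networks.
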